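# Learning Rates for Quantiles and Expected Shortfall from Smooth Expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectile regression is often used as a substitute for quantile regression and as a route to expected shortfall. We determine the statistical price of this practice. Suppose that all conditional expectiles of a bounded response have Hölder or Besov smoothness $\alpha$ in $d$ covariates, for which the usual regression rate is $n^{-\alpha/(2\alpha+d)}$. We prove that the conditional quantile function can be learned in $L_1$ at this rate if and only if $\alpha>d$, and conditional expected shortfall if and only if $\alpha>d/2$. Below these thresholds the minimax rates are $n^{-\alpha/(\alpha+2d)}$ and $n^{-\alpha/(2d)}$. Except at the thresholds, our bounds match up to constants. They are attained without knowing $\alpha$ and require no conditional density. In contrast, inverting locally weighted expectiles is polynomially suboptimal for quantiles at every $\alpha$. The proofs combine an integral representation of a distribution by its expectiles, scale-wise entropy bounds, and an oracle inequality.

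## 1 Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $X\times Y$, where $X=[0,1]^d$ and $Y=[0,1]$. Write $Q_x$ for the conditional distribution of the response at $x$. For $\tau\in(0,1)$, the conditional $\tau$-expectile of Newey and Powell [11] minimizes $t\mapsto\int L_\tau(y,t)\,dQ_x(y)$, where
$$L_\tau(y,t)=|\tau-\mathbf 1_{y<t}|\,(y-t)^2 .$$

Expectiles are frequently a means to an end. They are used to obtain quantiles in [5, 21], and value at risk and expected shortfall (ES) in [20]. In [16, 10], a whole range of fitted expectile curves is converted into a conditional distribution. Farooq and Steinwart [6] motivate their analysis of kernel-based expectile regression by these uses. They show that a Gaussian support vector machine learns an expectile of Besov smoothness $\alpha$ with $L_2$-error
$$n^{-\frac{\alpha}{2\alpha+d}}\tag{1}$$
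up to a logarithmic factor. This is the classical minimax rate of regression [18].

Whether (1) carries over to quantiles and ES is a different question. The expectiles determine the distribution, but the inversion is unstable. We will see that two distributions whose expectiles all agree up to $\epsilon$ can have quantile functions, or values of ES, that differ by order $\sqrt\epsilon$. Thus no calibration inequality can deduce more than the square root of (1). To our knowledge, the optimal rates under smoothness of the expectiles have not been determined.

We assume that all expectile curves lie in a Hölder or Besov ball of smoothness $\alpha$, and nothing else about $Q_x$. Our main result, Theorem 8, gives the following minimax rates.

| Target, in $L_1$-loss | Threshold | Rate above it | Rate below it |
|---|---|---|---|
| quantile function | $\alpha=d$ | $n^{-\alpha/(2\alpha+d)}$ | $n^{-\alpha/(\alpha+2d)}$ |
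| ES at any fixed level | $\alpha=d/2$ | $n^{-\alpha/(2\alpha+d)}$ | $n^{-\alpha/(2d)}$ |

At the thresholds, a power of $\log n$ on top of (1) is necessary, and a larger power is sufficient. Hence expectiles are a lossless surrogate for quantiles exactly when $\alpha>d$, and for ES exactly when $\alpha>d/2$.

The most obvious procedure does not attain the first row. Fitting all expectiles with common local weights and inverting them cannot beat $n^{-\alpha/(2\alpha+2d)}$, however the weights are chosen from the covariates. Our estimator instead treats each scale of the response variable with its own resolution in $x$.

Section 2 develops the properties of expectiles that we need. Section 3 contains the entropy bounds, the oracle inequality, the rates, and a comparison with earlier work. All proofs are given in Section 4.

## 2 Properties of Expectiles: Regularity in the Level and an Integral Representation

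Let $Q$ be a distribution on $Y$ with mean $\mu$ and distribution function $F$. Put
$$\pi(t)=\int(y-t)_+\,dQ(y),\qquad V(t)=\int|y-t|\,dQ(y)=2\pi(t)+t-\mu .$$
We index levels by $s=2\tau-1\in(-1,1)$. The expectile $e_s=e_s(Q)\in[0,1]$ is then the unique solution of
$$e_s-\mu=sV(e_s).\tag{2}$$
In particular $e_0=\mu$. We write $u_s=e_s-\mu$.

Distributions are compared by the Wasserstein and stop-loss distances
$$W(Q,\tilde Q)=\int_0^1|F-\tilde F|=\int_0^1|F^{-1}-\tilde F^{-1}|,\qquad S(Q,\tilde Q)=\sup_{[0,1]}|\pi-\tilde\pi| .$$
They satisfy $|\mu-\tilde\mu|\le S\le W$. The first is the $L_1$-distance of the quantile functions. The second controls ES at all levels. Indeed, by [14],
$$\mathrm{ES}_\beta(Q):=\frac1{1-\beta}\int_\beta^1F^{-1}=\min_{t\in[0,1]}\Big(t+\frac{\pi(t)}{1-\beta}\Big),$$
with the minimum attained at $F^{-1}(\beta)$. Therefore
$$\sup_{\beta\in(0,1)}(1-\beta)\,|\mathrm{ES}_\beta(Q)-\mathrm{ES}_\beta(\tilde Q)|\le S(Q,\tilde Q).\tag{3}$$

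**Lemma 1.** *Let $Q,\tilde Q$ be distributions on $Y$.*

*i) We have $|u_s|\le|s|$. The map $s\mapsto e_s$ is non-decreasing and locally Lipschitz, and almost everywhere*
$$\frac{|u_s|}{2|s|}\le\partial_se_s\le\frac1{1-|s|}.$$

*ii) For $|s|\le1/2$ we have $|u_s-\tilde u_s|\le8|s|\,S(Q,\tilde Q)$.*

The usual inversion formula differentiates the expectile with respect to its level. The following integrated form of the Newey–Powell relation (2) avoids this derivative, so it can transfer smoothness in $x$. For $\phi\in C^2(\mathbb R)$ define
$$G_\phi(\mu,u)=\int_0^uz\,\phi''(\mu+z)\,dz=u\phi'(\mu+u)-\phi(\mu+u)+\phi(\mu),$$
and let $m$ be the measure $ds/(2s^2)$ on $(-1,1)$.

**Theorem 2.** *For every distribution $Q$ on $Y$ and every $\phi\in C^2(\mathbb R)$,*
$$\int\phi\,dQ=\phi(\mu)+\int_{-1}^1G_\phi(\mu,u_s)\,dm(s).$$

For example, the variance of $Q$ equals $\int u_s^2\,dm(s)$.

## 3 Oracle Inequalities and Learning Rates

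Fix $\alpha>0$ and put $p=d/\alpha$. We treat two settings at once.

* **(H)** $\|\cdot\|_\alpha$ is the Hölder norm on $X$, with Lipschitz derivatives of order $\alpha-1$ for integer $\alpha$. The marginal $P_X$ is arbitrary. We let $\|\cdot\|_*$ be the supremum norm and put $L=1$.
* **(B)** $\|\cdot\|_\alpha$ is the sum of the supremum norm and the norm of $B^\alpha_{2,\infty}(X)$. The marginal has a Lebesgue density bounded by $L\ge1$. We let $\|\cdot\|_*$ be the norm of $L_2(X)$.

Among the equivalent norms we choose ones that are non-decreasing in $\alpha$, for instance the Littlewood–Paley norm in (B). Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\alpha$, $d$, $L$, the radius $R$ below, and, where it occurs, $\beta$.

Let $\mathcal H(\mathcal S,\eta)$ be the logarithm of the least number of sets of diameter at most $\eta$ that cover $\mathcal S$. Unless stated otherwise, diameters refer to $\|\cdot\|_*$. We use two standard facts:
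$$\|fg\|_\alpha\le C\big(\|f\|_\alpha\|g\|_\infty+\|f\|_\infty\|g\|_\alpha\big),\tag{4}$$
$$\mathcal H\big(\{\|f\|_\alpha\le1\},\eta\big)\le C\eta^{-p}\qquad(\eta>0).\tag{5}$$
For (H), see [8, Theorem A.7] and [9]. For (B), see [1, Corollary 2.86] and [4, Section 3.3], together with the extension operator of [17, Chapter VI].

Our model consists of the measurable families $\mathbf Q=(Q_x)_{x\in X}$ in
$$\mathcal E(\alpha,R)=\big\{\mathbf Q:\ \|x\mapsto e_s(Q_x)\|_\alpha\le R\text{ for all }s\in(-1,1)\big\}.$$
This is a smoothness assumption of the kind used in [6], imposed at every level. It covers, for example, bounded location-scale models with smooth location and scale and an arbitrary, possibly discrete, error distribution.

We decompose both distances into scales $\delta_j=2^{-j}$, $j\ge0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\psi(v)=(\chi(v)-\chi(2v))\mathbf 1_{v>0}$. Then $\psi$ is smooth, and $\sum_j\psi(v/\delta_j)=\mathbf 1_{v>0}$ for $|v|\le1$. For $\rho\in\{W,S\}$ define a Banach space $E$ and maps $a_j:Y\to E$ by
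$$\begin{aligned}\rho=W:&\quad E=L_1[0,1],&&\Psi(v)=\psi(v),&&a_j(y)(t)=\Psi((y-t)/\delta_j),\\ \rho=S:&\quad E=C[0,1],&&\Psi(v)=v\psi(v),&&a_j(y)(t)=\delta_j\Psi((y-t)/\delta_j).\end{aligned}$$
In both cases $\|a_j(y)\|_E\le2\delta_j$. With $A_jQ=\int a_j\,dQ$, the sum $\sum_jA_jQ$ equals $1-F$ and $\pi$, respectively. Hence
$$\rho(Q,\tilde Q)\le\sum_j\|A_jQ-A_j\tilde Q\|_E.\tag{6}$$

The measure $m$ is infinite near $s=0$. We set the levels closest to $0$ aside. Their contribution is a contraction and need not be estimated, which is how we avoid logarithmic factors.

**Lemma 3.** *There is an integer $j_0\ge2$ such that, with $s_j=2^{-j_0}\delta_j^4$, the maps*
$$B_jQ(t)=\int_{|s|<s_j}G_{a_j(\cdot)(t)}(\mu,u_s)\,dm(s)$$
*satisfy $\|B_jQ\|_E\le\delta_j$ and $\|B_jQ-B_j\tilde Q\|_E\le\delta_j\,\rho(Q,\tilde Q)/16$.*

Put $A_j^\circ=A_j-B_j$, and let $\mathcal S_j(\alpha,R)$ be the set of maps $A_j^\circ\mathbf Q:x\mapsto A_j^\circ Q_x$ with $\mathbf Q\in\mathcal E(\alpha,R)$. For an $E$-valued $f$, we write $\|f\|_*$ for the norm of $x\mapsto\|f(x)\|_E$. The next theorem is the core of the paper.

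**Theorem 4.** *For all $j\ge0$ and $0<\eta\le\delta_j$,*
$$\mathcal H(\mathcal S_j(\alpha,R),\eta)\le C\eta^{-p}\cdot\begin{cases}\delta_j^{-1-p},&\rho=W,\\ (j+1)^{1+p}\,\delta_j^{-1-p/2},&\rho=S,\ p\le2,\\ \big(1+\log(\delta_j/\eta)\big)^{1+p}\,\delta_j^{-p},&\rho=S,\ p>2.\end{cases}$$

An observation at scale $j$ has variance $O(\delta_j^2)$. The thresholds $p=1$ and $p=2$ are the points where the entropy grows like $\delta_j^{-2}$ and so cancels this decay.

We next build dictionaries that do not depend on $\alpha$ or $R$. For positive integers $i,k,R$, consider the union of all $\mathcal S_j(\alpha,R)$, $\alpha>0$, with $\mathcal H(\mathcal S_j(\alpha,R),2^{-k})\le i$. Choose in it a maximal set whose mutual distances exceed $2^{-k}$. The classes are nested in $\alpha$, so this set has at most $\exp(i)$ elements. Give each of them the weight $\ell(f)=2i+k+R$. Let $\mathcal D_j$ be the disjoint union of these sets and the zero function, which gets weight $0$. Then
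$$\sum_{f\in\mathcal D_j}\exp(-\ell(f))\le2,\qquad\|f(x)\|_E\le3\delta_j\quad(f\in\mathcal D_j).$$

For $f,\tilde f\in\mathcal D_j$, choose a measurable $\xi(x)$ from a countable norming subset of the unit ball of $E^*$ such that $\langle\xi(x),f(x)-\tilde f(x)\rangle\ge\frac12\|f(x)-\tilde f(x)\|_E$. Define
$$Z_{f,\tilde f}(\mathbf Q)=\frac1n\sum_{i=1}^n\big\langle\xi(x_i),\,a_j(y_i)-A_jQ_{x_i}\big\rangle,$$
$$\Gamma(\mathbf Q)=\sum_j\sup_{f,\tilde f\in\mathcal D_j}\Big(|Z_{f,\tilde f}(\mathbf Q)|-6\delta_j\sqrt{(\ell(f)+\ell(\tilde f))/n}\Big)_+ .$$

**Definition 5.** A *candidate* $\mathbf c$ consists of a family $\mathbf Q$ and functions $f_j\in\mathcal D_j$, finitely many of which are non-zero. Writing $\mathbb E_D$ for the sample mean, put
$$\eta_{\mathbf c}(x)=\sum_j\|A_j^\circ Q_x-f_j(x)\|_E,$$
$$\mathrm{Crit}(\mathbf c)=\Gamma(\mathbf Q)+\mathbb E_D\eta_{\mathbf c}+\|\eta_{\mathbf c}\|_*+\sum_j\delta_j\sqrt{\ell(f_j)/n}.$$
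Fix a countable set that is uniformly dense among the $W$-continuous families, and enumerate the candidates whose family lies in it. The estimator $\hat{\mathbf Q}$ is the family of the first candidate that minimizes $\mathrm{Crit}$ over this list up to $1/n$.

This combines the minimum distance method of Yatracos [22] with complexity weights as in [2]. The corresponding approximation error is
$$\mathcal A_n(\mathbf Q)=\sum_j\inf_{f\in\mathcal D_j}\Big(\|A_j^\circ\mathbf Q-f\|_*+\delta_j\sqrt{\ell(f)/n}\Big).$$

**Theorem 6.** *Let $\mathbf Q$ be the conditional family of $P$, assumed to be $W$-continuous in setting (H). For all $n\ge1$ and $\zeta\ge1$, with probability at least $1-2\exp(-\zeta)$,*
$$\int\rho(\hat Q_x,Q_x)\,dP_X(x)\le C\big(\mathcal A_n(\mathbf Q)+\sqrt{\zeta/n}\big),$$
*where $C$ depends only on $L$.*

Together with Theorem 4 this gives the rates
$$r_n^W=\begin{cases}n^{-\frac{\alpha}{2\alpha+d}},&\alpha>d,\\ n^{-1/3}\log n,&\alpha=d,\\ n^{-\frac{\alpha}{\alpha+2d}},&\alpha<d,\end{cases}\qquad r_n^S=\begin{cases}n^{-\frac{\alpha}{2\alpha+d}},&\alpha>d/2,\\ n^{-1/4}(\log n)^{7/4},&\alpha=d/2,\\ n^{-\frac{\alpha}{2d}},&\alpha<d/2.\end{cases}$$

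**Corollary 7.** *If $\mathbf Q\in\mathcal E(\alpha,R)$, then for all $n\ge2$ and $\zeta\ge1$, with probability at least $1-2\exp(-\zeta)$,*
$$\int\rho(\hat Q_x,Q_x)\,dP_X(x)\le C\big(r_n^\rho+\sqrt{\zeta/n}\big).$$

The estimator uses none of $\alpha$, $R$, $L$ and $P_X$. By (3), the version for $\rho=S$ learns ES at all levels simultaneously.

To state optimality, define
$$\mathcal M_n^W=\inf_{\hat{\mathbf Q}}\sup_P\mathbb E\int W(\hat Q_x,Q_x)\,dP_X,\qquad\mathcal M_n^{\beta}=\inf_{\hat T}\sup_P\mathbb E\int|\hat T(x)-\mathrm{ES}_\beta(Q_x)|\,dP_X .$$
The infima run over all estimators. The suprema run over all $P$ with $\mathbf Q\in\mathcal E(\alpha,R)$ and a marginal allowed in the chosen setting.

**Theorem 8.** *Let $\alpha>0$, $R>\|1\|_\alpha$ and $\beta\in(0,1)$. In both settings, as $n\to\infty$,*
$$\mathcal M_n^W\asymp n^{-\frac{\alpha}{\max\{2\alpha+d,\ \alpha+2d\}}}\quad(\alpha\ne d),\qquad\mathcal M_n^\beta\asymp n^{-\frac{\alpha}{\max\{2\alpha+d,\ 2d\}}}\quad(\alpha\ne d/2).$$
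*At the thresholds, for all large $n$,*
$$c(\log n)^{1/6}\le n^{1/3}\mathcal M_n^W\le C\log n\qquad(\alpha=d),$$
$$c(\log n)^{1/4}\le n^{1/4}\mathcal M_n^\beta\le C(\log n)^{7/4}\qquad(\alpha=d/2).$$

The lower bounds hold for the uniform marginal. Those for $W$ use only conditional densities bounded away from zero and infinity, so such density bounds do not remove the loss.

Now suppose that all expectiles are fitted by minimizing $\sum_i\omega_i(x)L_\tau(y_i,t)$ with probability weights common to all $\tau$. The fits are the expectiles of a weighted empirical distribution, so exact inversion returns
$$\hat F_x(t)=\sum_{i=1}^n\omega_i(x)\mathbf 1_{y_i\le t}.\tag{7}$$
With signed weights, (7) also covers kernel ridge regression of the indicators, for any kernel.

**Theorem 9.** *Let $R>\|1\|_\alpha$ and let $P_X$ be uniform. For all large $n$ and all real weights $\omega_i(x)$ depending only on $x,x_1,\dots,x_n$, the estimator (7) satisfies*
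$$\sup_{\mathbf Q\in\mathcal E(\alpha,R)}\mathbb E\iint|\hat F_x(t)-F_x(t)|\,dt\,dx\ge c\,n^{-\frac{\alpha}{2\alpha+2d}}.$$

This is polynomially slower than $r_n^W$ for every $\alpha$ and $d$.

We close this section with a comparison. Earlier minimax results for conditional distributions place the smoothness on the distribution itself. Dombry, Modeste and Pic [3] assume that $x\mapsto Q_x$ is Hölder continuous for $W$, and show that estimators of the form (7) are then optimal. Tang and Yang [19] assume a smooth conditional density. For a scalar response their Wasserstein rate reduces to (1) up to logarithms, with no threshold. See also [13, 15]. Theorems 8 and 9 show that both conclusions change when the smoothness is placed on the expectiles. Multiscale decompositions of $W$ are standard, see [12, 19]. The new step is to bound the entropy of each scale in coordinates that follow the unknown expectile curves.

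Our estimator is not computationally efficient, and we do not know whether a polynomial-time method attains the same rates. The exact power of $\log n$ at the two thresholds also remains open.

## 4 Proofs

### 4.1 Proofs of Section 2

**Proof of Lemma 1.** The function $V$ is $1$-Lipschitz and lies in $[0,1]$ on $Y$. So (2) gives $|u_s|\le|s|$. Subtracting (2) at two levels $s<s'$ gives
$$e_{s'}-e_s=\frac{(s'-s)V(e_{s'})}{1-s\vartheta}$$
for some $|\vartheta|\le1$. Since $V(e_s)=|u_s|/|s|$, assertion i) follows.

For ii), note that $|V-\tilde V|\le3S$ on $Y$. Therefore
$$|u_s-\tilde u_s|\le|s|\big(3S+|e_s-\tilde e_s|\big)\le|s|\big(4S+|u_s-\tilde u_s|\big).\qquad\square$$

**Proof of Theorem 2.** Taylor's formula with integral remainder gives
$$\int\phi\,dQ-\phi(\mu)=\frac12\int_{\mathbb R}\phi''(\mu+z)\big(V(\mu+z)-|z|\big)\,dz .$$
The function $z\mapsto z-sV(\mu+z)$ is strictly increasing and vanishes at $u_s$. For $z>0$, we thus have $u_s>z$ if and only if $s>z/V(\mu+z)$. The last number lies in $(0,1]$, so
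$$z\,m\{s:u_s>z\}=\tfrac12\big(V(\mu+z)-z\big).$$
Likewise $|z|\,m\{s:u_s<z\}=\frac12(V(\mu+z)-|z|)$ for $z<0$. Insert these identities and apply Fubini's theorem, which is justified by $|u_s|\le|s|$. $\square$

### 4.2 Proofs of Section 3

**Proof of Lemma 3.** The second and third derivatives of $\phi=a_j(\cdot)(t)$ are bounded by $C\delta_j^{-3}$. By Lemma 1, for $|s|\le1/2$ we get $|G_\phi(\mu,u_s)|\le C\delta_j^{-3}s^2$ and
$$|G_\phi(\mu,u_s)-G_\phi(\tilde\mu,\tilde u_s)|\le C\delta_j^{-3}\big(|s||u_s-\tilde u_s|+s^2|\mu-\tilde\mu|\big)\le C\delta_j^{-3}s^2S(Q,\tilde Q).$$
Here $C$ depends only on $\chi$. Integrate over $|s|<s_j$, use $S\le W$, and take $j_0$ large. $\square$

For Theorem 4 we need an auxiliary class. Given $\delta\in(0,1]$, call $b:X\times\mathbb R\to\mathbb R$ a *profile* if it is smooth in its second variable $v$, vanishes for $|v|\ge3$, and satisfies
$$|b|+|\partial_vb|\le C,\qquad\sup_v\|\partial_v^kb(\cdot,v)\|_\alpha\le C/\delta\quad\text{for }0\le k\le k_0:=\lceil2+2/p\rceil.$$

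**Lemma 10.** *i) If $\|f\|_\infty\le1$ and $g$ is smooth, then $\|g\circ f\|_\alpha\le C_g(1+\|f\|_\alpha)$. The constant depends on $g$ only through bounds for finitely many derivatives on $[-2,2]$.*

*ii) For the distance $\big\|\sup_v|b-\tilde b|(\cdot,v)\big\|_*$, the profiles have entropy at most $C(\delta\epsilon)^{-p}$ at every diameter $\epsilon>0$.*

*Proof.* Part i) is Moser's estimate, and we recall how it follows from (4). By induction, $\|f^k\|_\alpha\le C^k\|f\|_\alpha$, so $\|\exp(\mathrm if)\|_\alpha\le C(1+\|f\|_\alpha)$. Repeatedly halving the exponent and using (4) gives $\|\exp(\mathrm ilf)\|_\alpha\le C(1+|l|)^C(1+\|f\|_\alpha)$ for $l\in\mathbb Z$. Now expand a smooth periodic extension of $g|_{[-1,1]}$ in a Fourier series.

For ii), expand $b(x,\cdot)$ in a Fourier series on $[-3,3]$. The $l$-th coefficient has norm $\|\cdot\|_\alpha$ at most $C\delta^{-1}(1+|l|)^{-k_0}$. By (5), its entropy at diameter $c\epsilon(1+|l|)^{-2}$ is at most $C(\delta\epsilon)^{-p}(1+|l|)^{-2}$. Sum over $l$. $\square$

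**Proof of Theorem 4.** Write $\delta=\delta_j$ and $\phi_t(y)=\Psi((y-t)/\delta)$, and regard $\mu,e_s,u_s$ as functions of $x$. We have $1+m\{|s|\ge\delta/2\}=2/\delta$. By Theorem 2, $A_j^\circ Q_x(t)$ therefore equals
$$\frac2\delta\phi_t(\mu)+\int_{s_j\le|s|<\delta/2}G_{\phi_t}(\mu,u_s)\,dm+\int_{|s|\ge\delta/2}\big(u_s\phi_t'(e_s)-\phi_t(e_s)\big)\,dm,\tag{8}$$
multiplied by $\delta$ if $\rho=S$. Accordingly, we measure a function $T(x,t)$ by
$$[T]_W=\Big\|\int_0^1|T(\cdot,t)|\,dt\Big\|_*,\qquad[T]_S=\delta\,\big\|\sup_t|T(\cdot,t)|\big\|_* .$$

We split (8) into pieces. A piece has *cost* $K$ if, as $\mathbf Q$ ranges over $\mathcal E(\alpha,R)$, its entropy for $[\cdot]_\rho$ is at most $CK\eta^{-p}$ for all $\eta>0$. A countable sum of pieces with costs $K_i$ has cost
$$\Big(\sum_iK_i^{1/(1+p)}\Big)^{1+p},\tag{9}$$
as one sees by allotting to piece $i$ a share of $\eta$ proportional to $K_i^{1/(1+p)}$. We treat positive levels. Negative levels are handled in the same way.

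*Step 1: central levels.* Consider a block $[\sigma/2,\sigma)\subset[s_j,\delta/2)$ with $\sigma$ a power of two. Put $v=(t-\mu(x))/\delta$ and $w_s=u_s/\delta$. Then
$$G_{\phi_t}(\mu,u_s)=w_s^2\int_0^1z\,\Psi''(zw_s-v)\,dz,\tag{10}$$
where $\|w_s\|_\infty\le s/\delta$ and $\|w_s\|_\alpha\le2R/\delta$. Regard $v$ as an independent variable. By (4) and Lemma 10 i), the right side of (10) and its first $k_0$ derivatives in $v$ have supremum norm at most $Cs^2/\delta^2$ and norm $\|\cdot\|_\alpha$ at most $Cs/\delta^2$.

Integrating over the block thus gives a function $T=\delta^{-1}b(x,(t-\mu(x))/\delta)$ with a profile $b$. The first term of (8) has this form too. For two such functions,
$$|T-\tilde T|\le C\delta^{-1}\Big(\sup_v|b-\tilde b|+|\mu-\tilde\mu|/\delta\Big),$$
and for each $x$ the difference vanishes outside a $t$-set of measure $12\delta$. By (5) and Lemma 10 ii), each of these pieces has cost $\delta^{-p}$ for both distances. There are at most $C(j+1)$ of them.

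We can also reduce their number to $C(1+\log(\delta/\eta))$, at the price of an error $C\eta$. Take a power of two $\sigma_0\in(\eta/4,\eta/2]$. If $\sigma_0\le s_j$, there is nothing to do. Otherwise, replace $u_s$ for $s<\sigma_0$ by $(s/\sigma_0)u_{\sigma_0}=sV(e_{\sigma_0})$. This changes $u_s$ by at most $s\sigma_0$. It changes the integral by at most $C\sigma_0^2/\delta^2$ on a $t$-set of measure $6\delta$, and hence by at most $C\eta$ in $[\cdot]_\rho$.

After the replacement, $\|w_s\|_\infty\le s/\delta$ and $\|w_s\|_\alpha\le2Rs/(\sigma_0\delta)$. So the bound $Cs/\delta^2$ for (10) improves to $Cs^2/(\sigma_0\delta^2)$. The entire range $[s_j,\sigma_0)$ then forms a single piece of cost $\delta^{-p}$.

*Step 2: bundles of expectile curves.* Split $[\delta/2,1)$ into the blocks
$$[\sigma/2,\sigma)\quad(\delta\le\sigma\le1/2),\qquad[1-\lambda,1-\lambda/2)\quad(\lambda\le1/2),$$
where $\sigma$ and $\lambda$ are powers of two. Divide a block $I$ into $N$ equal intervals, called bundles, with $N=\sigma/\delta$ for the first type and $N=1/\delta$ for the second. By Lemma 1, $e_s(x)$ varies by at most $\delta$ over a bundle, for every $x$.

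Let $J$ be a bundle and let $e_J$ be the expectile curve at its left endpoint. Put
$$f_s=\frac{e_s-e_J}\delta\in[0,1],\qquad w=\frac{e_J-\mu}\delta\in\Big[0,\frac{u_s}\delta\Big],\qquad v=\frac{t-e_J(x)}\delta .$$
The contribution of $J$ to the last integral in (8) is
$$T_J(x,t)=m(J)\big(w(x)b_1(x,v)+b_2(x,v)\big).$$
Here $b_1$ and $b_2$ are the $m$-averages over $J$ of $\Psi'(f_s-v)$ and of $f_s\Psi'(f_s-v)-\Psi(f_s-v)$. Since $\|f_s\|_\alpha\le2R/\delta$, both are profiles by Lemma 10 i).

For a second family $\tilde{\mathbf Q}\in\mathcal E(\alpha,R)$, set
$$\epsilon_J(x)=\frac{|e_J-\tilde e_J|+|\mu-\tilde\mu|}\delta+\sum_{i=1}^2\sup_v|b_i-\tilde b_i|,$$
$$U_J(x,t)=\int_J\Big(1+\frac{u_s(x)}\delta\Big)\mathbf 1_{|t-e_s(x)|\le4\delta}\,dm(s).$$
We claim that
$$|T_J-\tilde T_J|\le C\epsilon_J\,(U_J+\tilde U_J).\tag{11}$$
If $|v|,|\tilde v|>3$, the left side vanishes. Otherwise assume by symmetry that $|v|\le3$, so that $U_J\ge m(J)(1+w)$. We have $|w-\tilde w|\le\epsilon_J$ and $|b_i(x,v)-\tilde b_i(x,\tilde v)|\le C\epsilon_J$. Writing $wb_1-\tilde w\tilde b_1=w(b_1-\tilde b_1)+(w-\tilde w)\tilde b_1$ proves (11).

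The envelopes satisfy $\int U_J\,dt\le8\int_J(\delta+s)\,dm$ and
$$\sum_{J\subset I}U_J\le\min\Big\{\frac9{\inf I},\frac{2m(I)}\delta\Big\}.\tag{12}$$
The second bound in (12) is immediate. For the first, Lemma 1 gives $u_s\,dm(s)\le s^{-1}\partial_se_s\,ds$. Substituting $z=e_s(x)$ bounds the sum by $m(I)+8/\inf I$.

By (5) and Lemma 10 ii), we can cover $\mathcal E(\alpha,R)$ by at most $\exp(CN(\delta\epsilon)^{-p})$ sets within which $\|\epsilon_J\|_*\le\epsilon$ for all $J\subset I$. Within such a set, $\|\max_J\epsilon_J\|_*\le\sqrt N\epsilon$. For $T_I=\sum_{J\subset I}T_J$, inequalities (11) and (12) yield
$$[T_I-\tilde T_I]_W\le C\epsilon\int_I(\delta+s)\,dm,$$
$$[T_I-\tilde T_I]_S\le C\epsilon\,\delta\sqrt N\,\min\Big\{\frac1{\inf I},\frac{m(I)}\delta\Big\}.$$

*Step 3: summation.* We have obtained the following costs.

| Piece | Cost for $W$ | Cost for $S$ |
|---|---|---|
| central | $\delta^{-p}$ | $\delta^{-p}$ |
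| $[\sigma/2,\sigma)$ | $\sigma\,\delta^{-1-p}$ | $(\sigma/\delta)^{1-p/2}\,\delta^{-p}$ |
| $[1-\lambda,1-\lambda/2)$ | $\lambda^p\,\delta^{-1-p}$ | $\min\{1,\lambda/\delta\}^p\,\delta^{-1-p/2}$ |

Apply (9). For $W$, the last two rows give geometric series, and the first gives $C(j+1)^{1+p}\delta^{-p}$. The total is at most $C\delta^{-1-p}$.

For $S$ and $p\le2$, every cost is at most $\delta^{-1-p/2}$. Apart from a geometric series over $\lambda<\delta$, there are at most $C(j+1)$ pieces. This gives the second bound.

For $S$ and $p>2$, the second row gives a geometric series with total $C\delta^{-p}$. The third gives $C(j+1)^{1+p}\delta^{-1-p/2}\le C\delta^{-p}$. For the first row, use the reduced number of pieces from Step 1, and finally replace $\eta$ by $\eta/C$. $\square$

**Proof of Theorem 6.** Put $\Theta=\mathcal A_n(\mathbf Q)+\sqrt{\zeta/n}$. Fix a candidate $\mathbf c=(\mathbf Q,(f_j))$ whose functions attain $\mathcal A_n(\mathbf Q)$ up to $1/n$.

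For $f,\tilde f\in\mathcal D_j$ let $z=\ell(f)+\ell(\tilde f)+j+3+\zeta$. The summands of $Z_{f,\tilde f}(\mathbf Q)$ are independent, centered and bounded by $4\delta_j$. By Hoeffding's inequality,
$$|Z_{f,\tilde f}(\mathbf Q)|\le6\delta_j\sqrt{z/n},\qquad(\mathbb E_{P_X}-\mathbb E_D)\|f-\tilde f\|_E\le6\delta_j\sqrt{z/n}\tag{13}$$
hold with probability at least $1-3\exp(-z)$. Summed over all $j,f,\tilde f$, the failure probabilities are at most $12\sum_j\exp(-j-3-\zeta)\le\exp(-\zeta)$. Since $0\le\eta_{\mathbf c}\le12$, we also have $\mathbb E_D\eta_{\mathbf c}\le\mathbb E_{P_X}\eta_{\mathbf c}+12\sqrt{\zeta/n}$ with probability at least $1-\exp(-\zeta)$. We work on the intersection of these events. Using $\mathbb E_{P_X}|g|\le\sqrt L\|g\|_*$, we get $\mathrm{Crit}(\mathbf c)\le C\Theta$.

The countable set in Definition 5 contains a sequence with $W(Q_x^{(k)},Q_x)\to0$, both in $\|\cdot\|_*$ and for $P_X$-almost all $x$. In (H) this holds by continuity, and in (B) it follows by mollifying in $x$. The maps $A_j,B_j$ are Lipschitz for $W$, and the $j$-th terms of $\Gamma$ and $\eta_{\mathbf c}$ are $O(\delta_j)$. So $\mathrm{Crit}(\mathbf Q^{(k)},(f_j))\to\mathrm{Crit}(\mathbf c)$ almost surely. The selected candidate $\hat{\mathbf c}=(\hat{\mathbf Q},(\hat f_j))$ therefore satisfies $\mathrm{Crit}(\hat{\mathbf c})\le C\Theta$.

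Define
$$r(x)=\rho(Q_x,\hat Q_x),\qquad\Delta(x)=\sum_j\|f_j(x)-\hat f_j(x)\|_E,\qquad\eta=\eta_{\mathbf c}+\eta_{\hat{\mathbf c}} .$$
Both $\mathbb E_D\eta$ and $\mathbb E_{P_X}\eta$ are at most $C\Theta$. By Lemma 3,
$$\sum_j\big\|A_jQ_x-A_j\hat Q_x-(f_j-\hat f_j)(x)\big\|_E\le\eta(x)+r(x)/8 .\tag{14}$$
With (6), this gives $r\le\frac87(\Delta+\eta)$.

Next, test (14) with the functionals $\xi$ of the pairs $(f_j,\hat f_j)$ and average over the sample:
$$\tfrac12\mathbb E_D\Delta\le\sum_j\big(Z_{f_j,\hat f_j}(\hat{\mathbf Q})-Z_{f_j,\hat f_j}(\mathbf Q)\big)+\mathbb E_D\eta+\tfrac18\mathbb E_Dr\le C\Theta+\tfrac17\mathbb E_D\Delta .$$
The last step uses the definition of $\Gamma$ and the bounds on both criteria. Thus $\mathbb E_D\Delta\le C\Theta$. By (13), also $\mathbb E_{P_X}\Delta\le C\Theta$, and hence $\mathbb E_{P_X}r\le C\Theta$. $\square$

**Proof of Corollary 7.** In (H), Theorem 2 and dominated convergence show that $\mathbf Q$ is weakly continuous, hence $W$-continuous. So Theorem 6 applies.

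Except when $\rho=S$ and $p=2$, Theorem 4 bounds the entropy by $C\delta_j^{-\kappa}\eta^{-q}$, where

* for $W$, we take $\kappa=1+p$ and $q=p$;
* for $S$ and $p<2$, we take any $\kappa\in(1+p/2,2)$ and $q=p$;
* for $S$ and $p>2$, we take $\kappa=1+p/2$ and $q=3p/2-1$.

For $\eta\le\delta_j$, take $k$ with $\eta/4<2^{-k}\le\eta/2$ and the radius $\lceil R\rceil$ in the construction of $\mathcal D_j$. This yields $f\in\mathcal D_j$ within $\eta$ of $A_j^\circ\mathbf Q$ with $\ell(f)\le C\delta_j^{-\kappa}\eta^{-q}$. Choose $\eta=(\delta_j^{2-\kappa}/n)^{1/(2+q)}$ if this is at most $\delta_j$, and $f=0$ otherwise. Then
$$\mathcal A_n(\mathbf Q)\le C\sum_j\min\Big\{\delta_j,\big(\delta_j^{2-\kappa}/n\big)^{\frac1{2+q}}\Big\}\le C\begin{cases}n^{-1/(2+q)},&\kappa<2,\\ n^{-1/(2+q)}\log n,&\kappa=2,\\ n^{-1/(\kappa+q)},&\kappa>2.\end{cases}$$
This is $Cr_n^\rho$ in each case. For $\rho=S$ and $p=2$, the same argument gives
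$$\mathcal A_n(\mathbf Q)\le C\sum_j\min\big\{\delta_j,((j+1)^3/n)^{1/4}\big\}\le Cn^{-1/4}(\log n)^{7/4}.\qquad\square$$

The lower bounds need two lemmas. The first describes how expectiles react to a perturbation of $\pi$.

**Lemma 11.** *Let $Q^0$ have mean $1/2$ and a smooth density $g^0\ge\beta_0>0$ on $Y$. Let $\Pi(x,t)$ be smooth, vanish for $t\notin(1/4,3/4)$, and satisfy $|\partial_t^2\Pi|\le g^0/2$. Assume that $0<M\le\delta\le1$, $h\le1$, and that for all orders*
$$|\partial_t^iF^0|\le C_i\delta^{-i},\qquad|\partial_x^\gamma\partial_t^i\Pi|\le C_{\gamma,i}\,Mh^{-|\gamma|}\delta^{-i}.$$
*Let $Q_x$ have density $g^0+\partial_t^2\Pi(x,\cdot)$, and write $e_s^0=e_s(Q^0)$. If $\Pi(\cdot,e_s^0)\equiv0$, then $e_s(Q_x)\equiv e_s^0$. In general,*
$$\|x\mapsto e_s(Q_x)-e_s^0\|_\alpha\le C|s|\Big(\|\Pi(\cdot,e_s^0)\|_\alpha+M^2\delta^{-1}h^{-\alpha}\Big),$$
*where $C$ also depends on $\beta_0$ and the constants in the assumptions.*

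*Proof.* For $z\in[0,M/\delta]$, the function $\pi^0+z(\delta/M)\Pi(x,\cdot)$ belongs to a distribution with mean $1/2$ and density at least $\beta_0/2$. Write $x=h\bar x$, and write its expectile as $\delta v(\bar x,z)$. By (2), $v$ is the zero of
$$\Phi(\bar x,z,v)=v-\frac1{2\delta}-\frac s\delta V^0(\delta v)-\frac{2sz}M\Pi(h\bar x,\delta v).$$
This gives the first assertion, so we may assume $e_s^0\in(1/4,3/4)$. Then $\delta v$ stays in this interval, since a zero outside it would solve the unperturbed equation.

On this interval $\partial_v\Phi=1-s(2F-1)\ge\beta_0/4$, where $F$ is the perturbed distribution function. All derivatives of $\Phi$ of positive order are bounded. By implicit differentiation, the same holds for $v$. From $\partial_zv=2s\Pi/(M\partial_v\Phi)$ we then get $|\partial_{\bar x}^\gamma\partial_z^2v|\le C_\gamma|s|$.

Taylor's formula in $z$ now shows that $e_s(Q_x)-e_s^0$ is the sum of two terms. The first is $\Pi(x,e_s^0)$ times a number of size $O(|s|)$ that does not depend on $x$. The second has $x$-derivatives of order $\gamma$ bounded by $C_\gamma|s|M^2\delta^{-1}h^{-|\gamma|}$. Interpolation between integer orders finishes the proof. $\square$

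The second lemma is an $L_1$-variant of the van Trees inequality, cf. [7]. Fix a non-negative $\Omega_1\in C_c^\infty(-1,1)$ with $\int\Omega_1^2=1$.

**Lemma 12.** *Let $g^\theta=g^0+\sum_i\theta_i\gamma_i\ge g^0/2$ be densities on $X\times Y$ for all $\theta\in[-1,1]^N$. Draw the $\theta_i$ independently with density $\Omega_1^2$, and then draw $D$ from $g^\theta$. Suppose that*
$$|u|_2\le1,\qquad n\iint\Big(\sum_iu_i\gamma_i\Big)^2/g^0\le K.$$
*Then every affine functional $T$ and every estimator $\hat T$ satisfy*
$$\mathbb E|\hat T-T(\theta)|\ge c_K|T(u)-T(0)|.$$

*Proof.* Let $\Omega(\theta)=\prod_i\Omega_1(\theta_i)$, and replace $u$ by a small multiple depending only on $K$. The partial derivatives of $\Omega$ are orthogonal, so $\|\Omega(\cdot+u)-\Omega\|_2\le\|\Omega_1'\|_2|u|_2$ is small. Whenever $\theta$ and $\theta+u$ lie in the cube, the squared Hellinger distance of the two sample distributions is at most $n\iint(\sum_iu_i\gamma_i)^2/g^0$, which is small too.

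Hence the joint density $p_0(\theta,D)$ and its shift $p_1(\theta,D)=p_0(\theta+u,D)$ have Hellinger affinity at least $1/2$. It follows that $\int\min\{p_0,p_1\}\ge1/8$. The risk equals both $\int|\hat T-T(\theta)|\,p_0$ and $\int|\hat T-T(\theta+u)|\,p_1$. Add the two expressions and use the triangle inequality. $\square$

**Proof of Theorem 8.** The upper bounds follow from Corollary 7 and (3) by integrating the tail. For the lower bounds, let $P_X$ be uniform and let $n$ be large.

*Construction.* Put $\beta_0=\min\{\beta,1-\beta\}/4$, taking $\beta=1/2$ for $W$. Fix the following functions:

* a smooth even density $k$, supported in $[-2,2]$ and positive on $[-1,1]$, with mass at most $\beta_0$ outside $[-1/2,1/2]$;
* $w\in C_c^\infty(-1,1)$ with $w=1$ on $[-1/2,1/2]$;
* $\varphi\in C_c^\infty((0,1)^d)$ with values in $[0,1]$, equal to $1$ on a set of measure at least $1/2$.

A *layer* has parameters $(b,\delta,h,M)$, where $b\le1/4$ and both $b/\delta$ and $1/h$ are integers. Split $X$ into cubes of side $h$ carrying rescaled copies $\varphi_l$ of $\varphi$. Split $[1/2-b,1/2+b]$ into intervals of length $2\delta$ with midpoints $t_i$. The layer is the function
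$$M\sum_{l,i}\theta_{li}\,\varphi_l(x)\,w\big((t-t_i)/\delta\big),\qquad|\theta_{li}|\le1.$$
Let $\Pi$ be a sum of $J$ layers with separate coefficients. With $k_b(y)=b^{-1}k((y-1/2)/b)$, set
$$g^0=\beta_0+\frac{\beta_0}J\sum_{j=1}^Jk_{b_j}+(1-2\beta_0)k_{b_J},\qquad g^\theta=g^0+\partial_t^2\Pi .$$

We use the five choices below, where $a>0$ is a small constant. In rows 1–3, $J=1$. In rows 4 and 5, $J=\lfloor(\log_2n)/32\rfloor$, with $\nu=(nJ)^{-1/3}$ and $\nu=(nJ)^{-1/4}$, respectively.

| Row | Target | $b_j$ | $\delta_j$ | $h_j^\alpha\asymp$ | $M_j$ |
|---|---|---|---|---|---|
| 1 | both | $1/4$ | $1/4$ | $n^{-\alpha/(2\alpha+d)}$ | $ah^\alpha$ |
| 2 | $W$ | $1/4$ | $\asymp n^{-\alpha/(\alpha+2d)}$ | $\delta^2$ | $a\delta^2$ |
| 3 | ES | $\delta$ | $\asymp n^{-\alpha/(2d)}$ | $\delta^2$ | $a\delta$ |
| 4 | $W$, $\alpha=d$ | $1/4$ | $4^{-j}$ | $J\nu\delta_j$ | $a\nu\delta_j$ |
| 5 | ES, $\alpha=d/2$ | $\delta_j$ | $4^{-j}$ | $\nu\delta_j$ | $a\nu$ |

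*Membership in the model.* We have $|\partial_t^2\Pi|\le C\sum_jM_j\delta_j^{-2}$. This is at most $Ca$ in rows 1 and 2. In row 3 it is at most $Ca/\delta$, while $g^0\ge c/\delta$ on the support. In rows 4 and 5 it tends to zero, because $16^J\le n^{1/8}$ and $\nu\le n^{-1/4}$. So Lemma 11 applies with $M=\sum_jM_j$, $\delta=\delta_J$ and $h=\min_jh_j$.

Since $|e_s^0-1/2|=|s|V^0(e_s^0)\ge\beta_0|s|/4$, layer $j$ vanishes at $t=e_s^0$ unless $|s|\le Cb_j$. Hence, in every row,
$$|s|\,\|\Pi(\cdot,e_s^0)\|_\alpha\le C|s|\sum_{j:\,|s|\le Cb_j}M_jh_j^{-\alpha}\le Ca .$$
In rows 1–3 only $|s|\le Cb$ matters, and the second term in Lemma 11 is at most $CbMh^{-\alpha}\le Ca$. In rows 4 and 5 it is at most $CJ^216^J\nu$, which tends to zero. As $R>\|1\|_\alpha$, all families lie in $\mathcal E(\alpha,R)$ once $a$ is small.

*Information.* Let $\gamma_j$ be the function multiplying one coefficient of layer $j$ in $g^\theta$. Then
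$$n\iint\gamma_j^2/g^0\le\frac{Cnh_j^dM_j^2\delta_j^{-3}}{\min_{\operatorname{supp}\gamma_j}g^0}\le C.$$
Here the minimum is at least $\beta_0$ in rows 1, 2 and 4, and at least $c/(J\delta_j)$ in rows 3 and 5.

In row 5, functions $\gamma_j$ from different layers have disjoint supports. In row 4, for $i\le j$,
$$n\iint|\gamma_i\gamma_j|\le n\|\gamma_i\|_\infty\|\gamma_j\|_1\le CnJ\nu^3\delta_j/\delta_i=C4^{i-j}.$$
Thus Lemma 12 applies, with bounded $K$, to every vector $u$ that has one entry $\pm J^{-1/2}$ in each layer and is zero elsewhere.

*Risk for $W$.* At a fixed point $(x,t)$, the functional $F_x(t)=F^0(t)+\partial_t\Pi(x,t)$ is affine in $\theta$ and involves at most one coefficient per layer. Apply Lemma 12 with matching signs, and integrate over $(x,t)$. In rows 1, 2 and 4 this gives
$$\mathcal M_n^W\ge cJ^{-1/2}\sum_jM_j/\delta_j .$$
The right side has order $n^{-\alpha/(2\alpha+d)}$, $n^{-\alpha/(\alpha+2d)}$ and $n^{-1/3}J^{1/6}$, respectively.

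*Risk for ES.* In rows 1, 3 and 5, each layer has a single interval, centered at $1/2$. So $\Pi(x,\cdot)$ is constant for $|t-1/2|\le b_J/2$, and $F_x=F^0$ there. The density $g^0$ has mass at most $3\beta_0/2$ on either side of this interval. Consequently its $\beta$-quantile $q$ lies inside the interval and is also the $\beta$-quantile of every $Q_x$. Therefore
$$\mathrm{ES}_\beta(Q_x)=\mathrm{ES}_\beta(Q^0)+\frac{\Pi(x,q)}{1-\beta}$$
is affine in $\theta$. Lemma 12 and integration over $x$ give $\mathcal M_n^\beta\ge cJ^{-1/2}\sum_jM_j$. This has order $n^{-\alpha/(2\alpha+d)}$, $n^{-\alpha/(2d)}$ and $n^{-1/4}J^{1/4}$, respectively. $\square$

In rows 2 and 3, equation (2) shows that all expectiles move by $O(\delta^2)$, while the quantile function and ES, respectively, can move by order $\delta$. This is the square-root instability mentioned in the introduction.

**Proof of Theorem 9.** Use one layer with $b=1/4$, $h\asymp n^{-1/(\alpha+d)}$, $\delta^2\asymp h^\alpha$ and $M=a\delta^2$. Membership in the model follows as in row 2. Condition on the covariates, and fix $x$ with $\varphi_l(x)=1$. Let $N_l$ be the number of covariates in its cube, and write $\omega=(\omega_i(x))_i$.

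First take $\theta=0$. For $t\in[1/4,3/4]$, the centered variable $Z=\hat F_x(t)-\mathbb E\hat F_x(t)$ satisfies $\mathbb EZ^2\ge c|\omega|_2^2$ and $\mathbb EZ^4\le C|\omega|_2^4$. Hölder's inequality gives $\mathbb E|Z|\ge c|\omega|_2$. Moreover, $\mathbb E|Z+z|\ge\frac12\mathbb E|Z|$ for every constant $z$. So the conditional risk at $x$ is at least $c|\omega|_2$.

Next let the coefficients be independent random signs. For $t$ in the $i$-th interval,
$$\mathbb E|\hat F_x(t)-F_x(t)|\ge\big|\mathbb E\,\theta_{li}\big(\hat F_x(t)-F_x(t)\big)\big|=a\delta\,\Big|w'\Big(\frac{t-t_i}\delta\Big)\Big|\,\Big|1-\sum_{k=1}^n\omega_k\varphi_l(x_k)\Big| .$$
So the conditional Bayes risk at $x$ is at least $c\delta(1-|\omega|_2\sqrt{N_l})_+$.

With probability at least $1/2$ we have $N_l\le2nh^d\le C\delta^{-2}$. On this event the two risks add up to at least $c\delta$. Integrate over the covariates and over $x$, and recall that $\delta\asymp n^{-\alpha/(2\alpha+2d)}$. $\square$
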